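# When the line search attracts cost approximation algorithms to saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson proved that the nonmonotone cost approximation algorithm accumulates only at stationary points, and never at a local maximizer. We ask which saddle points can attract it, for unconstrained $C^2$ problems and smooth approximating mappings chosen in advance. The answer is governed by the condition $2(1-\alpha)m_\Phi\ge M_{\nabla f}$, which ensures that unit steps pass the line search. In dimension three or more, and for almost everywhere nonsingular iteration maps, this is exactly the condition on the constants that guarantees avoidance of strict saddle points from almost every initial point. Below the corresponding local threshold, every nondegenerate saddle point with at least two positive Hessian eigenvalues attracts an open set for some eventually periodic sequence of positive definite scalings. The attraction survives small perturbations and is caused by the line search: with prescribed step lengths the saddle point is avoided. For a single positive eigenvalue we find a different exact threshold, assuming gradient mappings, step halving, $\alpha\le 1/2$ and sufficiently infrequent control points.

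**Key Words.** Cost approximation, nonmonotone algorithms, Armijo rule, saddle points, variable metric

**Abbreviated Title.** Cost approximation and saddle points

## 1 Introduction

Let $f:\Re^n\mapsto\Re$ be twice continuously differentiable, and consider the problem

[P]
$$\min_{x\in\Re^n}f(x).$$

At a stationary point $x^*$ we write $H=\nabla^2f(x^*)$ and $q(h)=h^{\rm T}Hh$. We let $\lambda$ be the largest eigenvalue of $H$, and $p$ the number of positive eigenvalues. The point is a *strict saddle* if $H$ has a negative eigenvalue, and it is *nondegenerate* if $H$ is nonsingular.

A *cost approximation* (CA) algorithm obtains its search direction by replacing $\nabla f$ with a mapping $\Phi^t$ that is strongly monotone, with modulus $m_\Phi$, and may change in every iteration. Patriksson [Pat96] combines these directions with the nonmonotone stabilization of Grippo *et al.* [GLL86, GLL91]. His Theorem 4.1 excludes local maximizers as accumulation points, but is silent on saddle points. His Proposition 2.2 concerns an apparently unrelated matter. It states that the line search, with acceptance parameter $\alpha$, returns the unit step if
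$$2(1-\alpha)m_\Phi\ge M_{\nabla f},\tag{1.1}$$
where $M_{\nabla f}$ is the Lipschitz constant of $\nabla f$. We show that (1.1) is also the exact condition for avoiding saddle points.

Most known avoidance results concern step lengths fixed in advance. Lee *et al.* [LSJR16, LPP+19] treat gradient, mirror and block coordinate descent with short constant steps. Schaeffer and McCalla [ScM20] allow gradient steps up to $2/M_{\nabla f}$. Vanishing steps are treated in [PPW19] and, through a non-autonomous center-stable set theorem, in [MuB26]. Whether a line search preserves avoidance is raised in [LPP+19]. The closest result is due to Muşat and Boumal [MuB25]. They prove avoidance for gradient descent, for almost every initial step, with an Armijo rule modified so that the step length eventually becomes constant. These results do not cover an unmodified line search combined with a changing metric, which is the normal situation in a CA algorithm.

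For smooth mappings chosen in advance, with nonsingular iteration maps (Assumption 3.1), we obtain the following results at a nondegenerate strict saddle.

* **If $p\ge2$, the critical modulus is $\lambda/(2(1-\alpha))$.** Above it, the saddle is avoided from almost every initial point. Below it, suitable linear mappings make the saddle attract an open set. This holds for the monotone algorithm and for all parameters of the nonmonotone one (Theorems 3.1 and 4.1). With prescribed step lengths, $m_\Phi>\lambda/2$ suffices for avoidance.
* **If $p=1$, the critical modulus is $\lambda/2$**, for gradient mappings, step halving and $\alpha\le1/2$. Here attraction near the threshold is proved for the nonmonotone algorithm with sufficiently infrequent control points (Theorems 3.2 and 5.1).

The attraction persists under all small perturbations of the mappings, so a generic choice of the initial step does not remove it. For the monotone Armijo rule with $\alpha<1/2$ and reduction factor at most $1/2$, it occurs on ill-conditioned quadratics with scalings arbitrarily close to the identity (Theorem 4.2).

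Section 2 states the algorithms, and Section 3 contains the avoidance results. In Section 4 we construct traps created by the line search, and in Section 5 traps created by unchecked unit steps. Section 6 lists what remains open.

## 2 The cost approximation algorithms

We consider the algorithms of [Pat96] without a nondifferentiable term. The mappings $\Phi^t:\Re^n\mapsto\Re^n$ satisfy, for constants $0<m_\Phi\le M_\Phi$,
$$[\Phi^t(x)-\Phi^t(y)]^{\rm T}(x-y)\ge m_\Phi\|x-y\|^2,\qquad\|\Phi^t(x)-\Phi^t(y)\|\le M_\Phi\|x-y\|.\tag{2.1}$$
The search direction $d^t$ is the unique solution of
$$\Phi^t(x^t+d^t)-\Phi^t(x^t)+\nabla f(x^t)=0.\tag{2.2}$$
In particular, $\nabla f(x^t)^{\rm T}d^t\le-m_\Phi\|d^t\|^2$. Given $\alpha,\beta\in(0,1)$ and a reference value $W$, the *line search* returns the largest $l\in\{1,\beta,\beta^2,\dots\}$ with
$$f(x^t+ld^t)\le W+\alpha l\nabla f(x^t)^{\rm T}d^t.\tag{2.3}$$
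The *monotone algorithm* sets $x^{t+1}=x^t+l_td^t$, where $l_t$ is obtained with $W=f(x^t)$; this is Rule A' of [Pat96]. Throughout the paper,
$$c=2(1-\alpha).$$

The *nonmonotone algorithm* is given in Table 2.1. Its further parameters are $\Delta_0>0$, $\gamma\in(0,1)$ and integers $N\ge1$, $M\ge0$. To *record* $x^t$ means to set $\ell=t$ and to choose $W$ between $f(x^t)$ and the largest value of $f$ at the last $M+1$ recorded points. The *max rule* always chooses the upper bound.

Table 2.1: The nonmonotone CA algorithm

---

0. Choose $x^0$, record it, and set $t=0$, $\Delta=\Delta_0$.
1. Compute $d^t$. Stop if $d^t=0$.
2. (*Control*) If $t=\ell+N$ or $\|d^t\|>\Delta$, evaluate $f(x^t)$. If this value is less than $W$, record $x^t$; if it is not, return to $x^\ell$, set $t=\ell$, and go to Step 4.
3. (*Norm test*) If $\|d^t\|\le\Delta$, set $x^{t+1}=x^t+d^t$, $\Delta:=\gamma\Delta$, $t:=t+1$, and go to Step 1.
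4. (*Line search*) Find $l_t$ from (2.3), set $x^{t+1}=x^t+l_td^t$, $t:=t+1$, record $x^t$, and go to Step 1.

---

A *run* is the sequence of iterates that are finally retained. We use two properties of the algorithm.

(N1) In Step 4, $W\ge f(x^t)$. Hence $l_t$ is at least the step length that the monotone algorithm would take at $x^t$.

(N2) While the objective values decrease strictly, no iterate is discarded, and in Step 4 we have $W\le f(x^{t-NM})$ for $t\ge NM$. This holds because consecutive records are at most $N$ iterations apart.

**Definition 2.1** (Trap)**.** Let $\{B_t\}$ be an eventually periodic sequence of symmetric positive definite matrices. A stationary point $x^*$ is a *trap* for an algorithm with $\{B_t\}$ if there are a nonempty open set $U$ and an $\varepsilon_0>0$ with the following property. Whenever $x^0\in U$ and each mapping $x\mapsto\Phi^t(x)-B_tx$ is $\varepsilon_0$-Lipschitz, the run is infinite and converges to $x^*$.

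The perturbations in this definition may be nonlinear, random or chosen during the run.

## 3 Avoidance results

In this section the mappings are chosen in advance, but may depend smoothly on the current iterate, as in Newton-type and Jacobi methods.

**Assumption 3.1.**

(1) $\Phi^t=\Psi^t(x^t,\cdot)$, where $\Psi^t\in C^1(\Re^n\times\Re^n)$ does not depend on $x^0$, and every $\Psi^t(x,\cdot)$ satisfies (2.1). The Jacobians $D\Psi^t$, $t\ge0$, are equicontinuous at each point $(x,x)$.

(2) Let $d^t(x)$ solve (2.2) at $x$. For every $t$ and every step length $l$ that may be used, the map $G_{t,l}(x)=x+ld^t(x)$ has a nonsingular Jacobian almost everywhere.

By the inverse function theorem, part (2) implies that preimages of null sets under $G_{t,l}$ are null. Such a condition is needed already for gradient descent [MuB25, Remark 6].

As in [MuB25], the condition is generic when $\Psi^t(x,y)=B_t(x)y$. Replacing $\Psi^t$ by $s\Psi^t$ gives the Jacobian $I+(l/s)Dd^t(x)$, which for each $x$ is singular for at most $n$ values of $s$. For any countable set of step lengths, part (2) therefore holds for all but countably many $s>0$.

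At a strict saddle $x^*$, let $Q_t=D_y\Psi^t(x^*,x^*)$. Let $E_-$ be the span of the eigenvectors of $H$ with negative eigenvalues, and let $\nu$ be the least absolute value of these eigenvalues. For $0<\eta<\nu$, the form $q_\eta(h)=q(h)+\eta\|h\|^2$ is negative definite on $E_-$.

The matrices $Q_t^{-1}H$ need not have a common invariant subspace. The next lemma instead combines the identity behind the Ostrowski–Reich theorem (see [OrP79]) with the use of indefinite Lyapunov forms (see [Lew80]).

**Lemma 3.1.** *Let Assumption 3.1.1 hold, let $x^*$ be a strict saddle with $\lambda<2m_\Phi$, and let $\underline l>0$. There are $\eta\in(0,\nu)$, $\kappa>0$ and a closed ball $\mathcal B$ about $x^*$ such that, for all $t$, all $l\in[\underline l,1]$ and all $x,x'\in\mathcal B$ with $q_\eta(x-x')\le0$,*
$$q_\eta\big(G_{t,l}(x)-G_{t,l}(x')\big)\le(1+\kappa)\,q_\eta(x-x').$$

**Proof** Put $y=x+d^t(x)$. Differentiating (2.2) gives
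$$Dd^t(x)=-D_y\Psi^t(x,y)^{-1}\big[\nabla^2f(x)+(D_x+D_y)\Psi^t(x,y)-(D_x+D_y)\Psi^t(x,x)\big].$$
Since $\|y-x\|\le\|\nabla f(x)\|/m_\Phi$, equicontinuity shows that
$$Dd^t(x)\to-Q_t^{-1}H\quad\text{as }x\to x^*,\text{ uniformly in }t.\tag{3.1}$$

Let $A=I-lQ_t^{-1}H$ and $e=Q_t^{-1}Hh$. Then
$$q(Ah)-q(h)=-2l\,e^{\rm T}Q_te+l^2q(e)\le-\kappa_0\|Hh\|^2,$$
where $\kappa_0=\underline l(2m_\Phi-\max\{\lambda,0\})/M_\Phi^2>0$. Also, $\|Ah\|^2-\|h\|^2\le C\|h\|\,\|Hh\|$, with $C$ independent of $t$ and $l$.

If $q_\eta(h)\le0$, then $\eta\|h\|^2\le-q(h)\le\|Hh\|^2/\nu$. Choosing $\eta<\nu$ with $C\sqrt{\eta/\nu}\le\kappa_0/2$, we obtain
$$q_\eta(Ah)-q_\eta(h)\le-\tfrac12\kappa_0\|Hh\|^2\le-\tfrac12\kappa_0\eta\nu\|h\|^2.$$
Now let $h=x-x'$. By (3.1), on a small ball the last bound holds with $\frac14$ in place of $\frac12$ when $Ah$ is replaced by $G_{t,l}(x)-G_{t,l}(x')$. Since $q_\eta(h)\ge-\|H\|\,\|h\|^2$, we may take $\kappa=\kappa_0\eta\nu/(4\|H\|)$. □

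A method *avoids* a set if the initial points from which it converges to a point of that set form a null set. Here a finite run is continued as a constant sequence.

**Theorem 3.1** (Avoidance)**.** *Let Assumption 3.1 hold.*

(a) *With prescribed step lengths $l_t\in[\underline l,1]$, $\underline l>0$, the CA iteration avoids the set of strict saddles with $\lambda<2m_\Phi$.*

(b) *Both algorithms avoid the set of strict saddles with $\lambda<cm_\Phi$. If (1.1) holds, they avoid the set of all strict saddles.*

**Proof** (a) Fix a saddle with $\lambda<2m_\Phi$, its ball $\mathcal B$, and an index $s$. The points whose orbit, started at iteration $s$, stays in $\mathcal B$ form a closed set. Two of them cannot differ by a nonzero vector of $E_-$, since Lemma 3.1 would drive $q_\eta$ of their difference to $-\infty$. By Fubini's theorem the set is null, and so is its preimage at iteration $0$. The interiors of countably many such balls cover all the saddles in question, and a convergent run eventually stays in one of them.

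(b) Consider a run converging to one of the saddles in the statement. For large $t$, Taylor's theorem (or the Lipschitz condition) gives
$$f(x^t+d^t)-f(x^t)\le\nabla f(x^t)^{\rm T}d^t+\tfrac12cm_\Phi\|d^t\|^2\le\alpha\nabla f(x^t)^{\rm T}d^t.$$
By (N1), $l_t=1$ eventually. There are countably many such sequences of step lengths, and (a) applies to each because $c<2$. □

When $p=1$, avoidance may persist although the line search remains active. For $\omega\ge0$, let $i(\omega)$ be the least $i\ge0$ with $\beta^i\omega<c$, and define
$$\chi(\omega)=\sum_{i=0}^{i(\omega)}|1-\beta^i\omega|^{n-1}.$$

**Theorem 3.2** (One positive eigenvalue)**.** *Let Assumption 3.1 hold. Let $x^*$ be a nondegenerate strict saddle with $p=1$ and $\lambda<2m_\Phi$, and let every $Q_t$ be symmetric. If $\chi\le1$ on $[0,\lambda/m_\Phi]$, then both algorithms avoid $x^*$. The condition on $\chi$ always holds when $\beta=1/2$ and $\alpha\le1/2$.*

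The proof is a covering argument of the kind used for data-rate bounds in control [NaE04].

**Proof** Take $x^*=0$ and $f(0)=0$. Let $\omega_t\le\lambda/m_\Phi<2$ be the only positive eigenvalue of $Q_t^{-1}H$, so that $q(h)\le\omega_th^{\rm T}Q_th$. Diagonalize $H$ and $Q_t$ simultaneously. In suitable coordinates $q(h)=h_1^2-\sum_{i>1}h_i^2$, while $A=I-lQ_t^{-1}H$ is diagonal, with first entry $1-l\omega_t$ and all other entries greater than one. Hence
$$q(Ah)\le(1-l\omega_t)^2q(h)\qquad\text{whenever }|1-l\omega_t|\le1.\tag{3.2}$$

Apply Lemma 3.1 with $\underline l=\beta c/4$. For $0<\varepsilon\le c/2$, let $i_\varepsilon(\omega)$ be the least $i\ge0$ with $\beta^i\omega\le c-\varepsilon$, and put
$$\chi_\varepsilon=\sup_{0\le\omega\le\lambda/m_\Phi}\ \sum_{i=0}^{i_\varepsilon(\omega)}\big(|1-\beta^i\omega|+\varepsilon\big)^{n-1}.$$
If $\omega_k\to\omega$ and $\varepsilon_k\to0$, then $i_{\varepsilon_k}(\omega_k)\le i(\omega)$ eventually. Thus $\limsup_{\varepsilon\to0}\chi_\varepsilon\le1$, and we can fix $\varepsilon$ with $\chi_\varepsilon<(1+\kappa)^{(n-1)/2}$.

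By (3.1), $d=d^t(x)=-Q_t^{-1}Hx+o(\|x\|)$ uniformly in $t$. Therefore $\nabla f(x)^{\rm T}d=-d^{\rm T}Q_td+o(\|x\|^2)$ and
$$f(x+ld)-f(x)\le-l(1-l\omega_t/2)\,d^{\rm T}Q_td+o(\|x\|^2),$$
where $d^{\rm T}Q_td$ is at least a positive constant times $\|x\|^2$. After shrinking $\mathcal B$, every step of either algorithm from $x\in\mathcal B$ thus has
$$l_t\in L_t:=\{\beta^i\mid0\le i\le i_\varepsilon(\omega_t)\}\subset[\underline l,1],$$
and reduces $f$ by at least $\kappa_1\|x\|^2$, for some $\kappa_1>0$.

Consider a run that converges to $0$ and stays in $\mathcal B$ from iteration $s$ on. Then $f(x^t)\ge\kappa_1\|x^t\|^2$ for $t\ge s$. By (3.2), if $\mathcal B$ is small enough,
$$f(x^{t+1})\le(1-l_t\omega_t)^2f(x^t)+o(\|x^t\|^2)\le\big(|1-l_t\omega_t|+\varepsilon\big)^2f(x^t).$$
With $C=(\max_{\mathcal B}f/\kappa_1)^{1/2}$, it follows that
$$\|x^{s+j}\|\le C\prod_{t=s}^{s+j-1}\big(|1-l_t\omega_t|+\varepsilon\big),\qquad j\ge0.\tag{3.3}$$

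Let $X_s$ be the compact set of points $x^s$ for which some choice of $l_t\in L_t$ gives an orbit in $\mathcal B$ satisfying (3.3). Suppose that two such points differ by $h\in E_-$ and use the same first $j$ step lengths. If $h_j$ is their difference after these steps, Lemma 3.1 gives
$$(\nu-\eta)(1+\kappa)^j\|h\|^2\le\|H\|\,\|h_j\|^2.$$
Moreover, $\|h_j\|$ is at most twice the bound in (3.3). Summing over the choices of step lengths, we cover the intersection of $X_s$ with any translate of $E_-$ by sets with
$$\sum(\text{diameter})^{n-1}\le C'\big[(1+\kappa)^{-(n-1)/2}\chi_\varepsilon\big]^j.$$
This tends to zero and $\dim E_-=n-1$, so $X_s$ is null. Taking preimages under the countably many choices of $s$ and $l_0,\dots,l_{s-1}$ proves avoidance.

Finally, let $\beta=1/2$, $\alpha\le1/2$ and $\omega<2$. Either $i(\omega)=0$ and $\chi(\omega)\le1$, or $i(\omega)=1$ and $\omega\ge c\ge1$. In the latter case $\chi(\omega)\le(\omega-1)+(1-\omega/2)<1$. □

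## 4 Traps created by the line search

The outcome of a line search depends on the position of the iterate, so it can act as a feedback control. We arrange for it to push the iterate back towards a ray leading to the saddle. The mechanism is that of relay control (see [Utk92]), analysed by averaging.

Let $x^*$ be a nondegenerate strict saddle with $p\ge2$. Choose orthonormal coordinates with $H={\rm diag}(\lambda,\lambda_2,\dots,\lambda_n)$ and $\lambda_2>0$, and let $\sigma_i$ be the sign of $\lambda_i$. For small $\delta>0$, put
$$R={\rm diag}\big(\lambda^{-1},\ \delta/|\lambda_2|,\dots,\delta/|\lambda_n|\big)^{1/2},\qquad\Gamma=RHR={\rm diag}(1,\delta,\delta\sigma_3,\dots,\delta\sigma_n),$$
and $g(x)=R\nabla f(x)$.

A *cycle* is a list $S_0,\dots,S_{K-1}$ of symmetric positive definite matrices, independent of $\delta$, with $\beta(S_j)_{11}<c$. We use the matrices $B_j=(RS_jR)^{-1}$ periodically.

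For quadratic $f$ and an unperturbed mapping, the direction belonging to $S$ is $d=-RSg$. Given $\delta$, we may therefore choose $\varepsilon_0$, and a closed ball $\mathcal B$ about $x^*$ on which $\|\nabla^2f-H\|<\varepsilon_0$, so small that the following estimates hold. They apply to all steps within $\mathcal B$ with $l\in(0,1]$, and to all mappings allowed by Definition 2.1:
$$g(x+ld)=g-l\Gamma Sg+O(\delta^2\|g\|),\tag{4.1}$$
$$\begin{aligned}\nabla f(x)^{\rm T}d&=-g^{\rm T}Sg+O(\delta\|g\|^2),\\ f(x+ld)-f(x)&=-l\,g^{\rm T}Sg+\tfrac12l^2(Sg)_1^2+O(\delta\|g\|^2),\end{aligned}\tag{4.2}$$
$$\sqrt\lambda\,\|d\|=|(Sg)_1|+O(\sqrt\delta\,\|g\|).\tag{4.3}$$
The constants in (4.1) and (4.2) depend only on the cycle.

The Cauchy–Schwarz inequality gives $(Sg)_1^2\le S_{11}g^{\rm T}Sg$. For small $\delta$, (4.2) and (N1) therefore have three consequences:

* both algorithms take $l\in\{1,\beta\}$;
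* if $S_{11}<c$, the unit step passes the monotone test;
* if $S_{11}<2$, both step lengths reduce $f$ strictly.

Write $g=g_2\cdot(\xi,1,\zeta)$, where $\zeta=(\zeta_3,\dots,\zeta_n)$. For a box $Z=\{|\xi|\le r',\ \|\zeta\|_\infty\le r\}$, let
$$\mathcal R=\{x\in\mathcal B\mid0<g_2(x)\le\rho,\ (\xi,\zeta)\in Z\}.$$
For small $\varepsilon_0$, the distance $\|x-x^*\|$ is at most a constant times $\|g(x)\|$ on $\mathcal B$. We take $\rho$ so small that $K$ iterations from $\mathcal R$, including their trial points, stay in $\mathcal B$. Since $g$ is a local diffeomorphism at $x^*$, the set $\mathcal R$ has interior points.

We now describe the limit $\delta\to0$. Fix $\tau\ge0$. A *reduced run* consists of a point $(\xi_0,\zeta)\in Z$ and step lengths $l_0,\dots,l_{K-1}\in\{1,\beta\}$. With
$$v_j=(\xi_j,1,\zeta),\qquad\xi_{j+1}=\xi_j-l_j(S_jv_j)_1,\qquad\mu_j=(S_jv_j)_1^2-c\,v_j^{\rm T}S_jv_j,$$
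we require that $\mu_j\ge0$ if $l_j=\beta$, and that $\mu_j\le\tau$ if $l_j=1$. The *drifts* of a reduced run are
$$E=\sum_jl_j(S_jv_j)_2,\qquad D_i=\zeta_iE-\sigma_i\sum_jl_j(S_jv_j)_i,\quad i\ge3.$$
For an actual iteration, let $\Theta=f(x+d)-f(x)-\alpha\nabla f(x)^{\rm T}d$.

**Lemma 4.1.** *Suppose that every reduced run satisfies*
$$|\xi_K|<r',\qquad E>0,\qquad\zeta_iD_i<0\ \text{ whenever }|\zeta_i|=r.\tag{4.4}$$
*Then there is a $\kappa>0$ such that the following holds for all small $\delta$. Let a cycle of iterations start in $\mathcal R$, with step lengths in $\{1,\beta\}$ such that*
$$l=\beta\ \Rightarrow\ \Theta>0,\qquad l=1\ \Rightarrow\ \Theta\le\tfrac12\tau g_2^2.\tag{4.5}$$
*Then it ends in $\mathcal R$, and multiplies $g_2$ by a factor in $(0,1-\kappa\delta]$. The bound on $\delta$ depends only on the cycle, $Z$ and $\tau$.*

**Proof** The reduced runs form a compact set, so $E\ge2\kappa$ on it for some $\kappa>0$. Suppose that the conclusion fails along a sequence $\delta\to0$. Passing to a subsequence, we may assume that the step lengths are fixed and that the initial coordinates converge to some $(\xi_0,\zeta)\in Z$.

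By (4.1), an iteration from $v=(\xi,1,\zeta)$ gives
$$\xi^+=\xi-l(Sv)_1+O(\delta),\qquad g_2^+=g_2\big[1-\delta l(Sv)_2+O(\delta^2)\big],$$
$$\zeta_i^+=\zeta_i+\delta l\big[\zeta_i(Sv)_2-\sigma_i(Sv)_i\big]+O(\delta^2).$$
The coordinates at iteration $j$ thus converge to $v_j$, and $2\Theta/g_2^2\to\mu_j$ by (4.2). By (4.5), the limit is a reduced run.

Over the cycle, $g_2$ is multiplied by $1-\delta(E+o(1))$ and $\zeta_i$ changes by $\delta(D_i+o(1))$. The final value of $\xi$ tends to $\xi_K$, and $|\xi_K|<r'$. A coordinate $\zeta_i$ whose limit lies in $(-r,r)$ stays in that interval. A coordinate whose limit is $\pm r$ moves inwards, by (4.4). The conclusion therefore holds far along the subsequence, which is a contradiction. □

The monotone algorithm always satisfies (4.5). Under (4.4), its runs from $\mathcal R$ therefore converge to $x^*$ without reaching it, so $x^*$ is a trap. We can now prove the principal result.

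**Theorem 4.1** (Attraction below the threshold)**.** *Let $x^*$ be a nondegenerate strict saddle with $p\ge2$. Let $\alpha,\beta\in(0,1)$ and $0<m<\lambda/(2(1-\alpha))$.*

(a) *There is a periodic sequence $\{B_t\}$ with which $x^*$ is a trap for the monotone algorithm.*

(b) *For any $\Delta_0,\gamma,N,M$, there is an eventually periodic sequence $\{B_t\}$ with which $x^*$ is a trap for the nonmonotone algorithm, for every admissible choice of the reference values.*

*In both cases all eigenvalues of all $B_t$ exceed $\max\{m,\lambda/2\}$.*

**Proof** *The cycle.* Choose $\omega$ with $c<\omega<\min\{2,\ c/\beta,\ \lambda/m\}$. The cycle has one block for each $i=3,\dots,n$, consisting of the following symmetric matrices. Entries not specified are those of the identity.

* First come $J$ *idle* matrices ${\rm diag}(1-\alpha,r^2,\dots,r^2)$.
* Next is a *test* matrix, with $S_{11}=\omega$, $S_{12}=\sqrt c$, $S_{1i}=(1-\sigma_i\sqrt c)\,b$ and $S_{2i}=-\sigma_ib$.
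* Last is a *compensating* matrix, with $S_{11}=1-\alpha$ and $S_{2i}=\sigma_ib(1+\beta)/2$.

Since $\omega>c$, we can fix $b>0$ so small that these are positive definite. Let
$$r'=2,\qquad\tau=6NMr^2,\qquad J=\left\lceil\frac{\log(2/r^2)}{\log(1/\alpha)}\right\rceil+NM+1,$$
where $NM$ is read as $0$ in case (a). We choose $r$ small, and afterwards $\delta$ small.

As $\delta\to0$, the largest eigenvalue of $RSR$ tends to $S_{11}/\lambda\le\omega/\lambda$. This proves the assertion about the eigenvalues of $B_t$.

*Verification of (4.4).* Idle and compensating matrices have $S_{11}<c$. At these steps $\mu_j<0$, so $l_j=1$ and $\xi_{j+1}=\alpha\xi_j$. If a block starts with $|\xi|\le2$, then $|\xi|\le r^2$ at its last $NM+1$ idle steps and at its test. After the test, $|\xi|\le\sqrt c+O(r)<2$ for either step length. Thus $|\xi_K|<2$. Each term $(S_jv_j)_2$ equals $r^2$ or $1+O(r)$, so $E>0$.

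At the test of block $i$,
$$\mu=(\sqrt c+S_{1i}\zeta_i)^2-c(1+2S_{2i}\zeta_i)+O(r^2)=2\sqrt c\,b\,\zeta_i+O(r^2).$$
Its step length $l$ is therefore $\beta$ if $\zeta_i=r$, and $1$ if $\zeta_i=-r$.

This test contributes $lb+O(r)$ to $D_i$, and the step after it contributes $-b(1+\beta)/2+O(r)$. The tests and compensating steps of the other blocks contribute $O(r)$. All idle steps together contribute $O(Jr^3)=O(r)$. Hence
$$D_i=\mp\tfrac12b(1-\beta)+O(r)\qquad\text{when }\zeta_i=\pm r.$$
This proves (4.4), and with it (a).

For (b) we verify (4.5), one cycle at a time. Since every $S_{11}$ is less than $2$, the objective values decrease and (N2) applies. By (N1), $l=\beta$ implies $\Theta>0$. At idle and compensating steps, $\Theta<0$. It remains to consider unit steps at tests. Whatever step lengths are taken at the tests of a cycle starting in $\mathcal R$, the bounds on $\xi$ and $\zeta$ above hold up to $O(\delta)$, and $g_2$ varies by a factor $1+O(\delta)$.

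*The norm test.* Let $\theta=\frac12\sqrt{c/\lambda}$, and assume for now that $\Delta\le\theta g_2$ when the periodic part begins. We claim that $\Delta\le\theta g_2(x^t)$ at every test $t$.

Let $t'$ be the preceding test, or the beginning of the periodic part. For small $\delta$ we have $g_2(x^t)\ge\gamma g_2(x^{t'})$. By (4.3), the idle step $t-1$ has $\|d^{t-1}\|\le\theta g_2(x^t)$. If this step fails the norm test, then $\Delta<\|d^{t-1}\|$ and the claim follows. If it passes, then afterwards $\Delta\le\gamma\theta g_2(x^{t'})\le\theta g_2(x^t)$, as claimed.

At the test itself, (4.3) gives $\|d^t\|=(2\theta+O(r)+O(\sqrt\delta))\,g_2(x^t)>\Delta$. A line search is therefore performed.

*The reference value.* By (4.2), each of the $NM$ idle steps before the test reduces $f$ by at most $2r^2g_2^2$. By (N2),
$$W-f(x^t)\le3NMr^2g_2(x^t)^2.$$
If the unit step is accepted, then $\Theta\le W-f(x^t)\le\frac12\tau g_2^2$. This proves (4.5).

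*The initial value of $\Delta$.* Choose a closed ball $V$ in the interior of $\mathcal R$, and an integer $J_1$ with $\gamma^{J_1}\Delta_0\le\theta\min_Vg_2$. Let $U$ be the concentric open ball of half the radius. Precede the periodic part by $J_1$ matrices $B_t=\Lambda I$. For large $\Lambda$, these steps from $U$ all pass the norm test, reduce $f$ and stay in $V$. The periodic part then begins in $\mathcal R$ with $\Delta\le\theta g_2$, as assumed. □

The construction is also stable with respect to $f$. Estimates (4.1)–(4.3) use only the bound $\|\nabla^2f-H\|<\varepsilon_0$ on $\mathcal B$, and $U$ can be chosen with its closure in the interior of $\mathcal R$. The same $\{B_t\}$ and $U$ thus serve every function sufficiently close to $f$ in $C^2(\mathcal B)$, with its own nearby saddle as the limit.

Multiplying all $B_t$ by a generic factor slightly above one preserves the trap and ensures Assumption 3.1. Since the eigenvalues of $B_t$ exceed $\lambda/2$, Theorem 3.1.a then applies. Thus, if the step lengths of a trapped run are replayed from a random initial point, the iteration almost surely does not converge to $x^*$.

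**Corollary 4.1.** *Fix $n\ge3$, either algorithm with any parameters, and positive constants $m_\Phi$ and $M_{\nabla f}$. Consider all $C^2$ functions with bounded level sets and $M_{\nabla f}$-Lipschitz gradient, and all mappings of modulus $m_\Phi$ satisfying Assumption 3.1. The algorithm avoids the strict saddles in all these instances if and only if (1.1) holds.*

**Proof** Sufficiency is Theorem 3.1.b. If (1.1) fails, apply Theorem 4.1 with $m=m_\Phi$, and the rescaling just described, to
$$f(x)=M_{\nabla f}\Big(\tfrac12\sum_{i<n}x_i^2+\tfrac18x_n^2+\tfrac12\cos x_n\Big)$$
at the origin, where $\lambda=M_{\nabla f}$ and $p=n-1$. □

On ill-conditioned problems, an arbitrarily small variation of the metric suffices.

**Theorem 4.2** (Scalings near the identity)**.** *Let $\alpha<1/2$, $\beta\le1/2$ and $\varepsilon>0$. There is a periodic sequence $\{B_t\}$ with $\|B_t-I\|\le\varepsilon$ such that, for all small $\delta>0$, the origin is a trap for the monotone algorithm applied to*
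$$f(x)=\tfrac12\big(x_1^2/\beta+\delta x_2^2-\delta x_3^2\big).$$

With $B_t\equiv I$, each step multiplies $x_3$ by $1+l_t\delta$, so only points with $x_3=0$ can be attracted.

**Proof** Put $\omega=1/\beta\ge2$ and $S_*={\rm diag}(\omega,1,1)$. Here $R=S_*^{-1/2}$, so it suffices to find a cycle arbitrarily close to $S_*$ that satisfies (4.4) with $\tau=0$. Note that $\beta\omega=1<c<\omega$.

Define $s_*>0$ by $\omega(\omega-c)s_*^2=c$. For a large integer $J$, let $s_0=0$ and $s_{j+1}=(\omega-1)s_j+a$, where $a>0$ is chosen so that $s_J=s_*$. Then $a\le s_*/J$, and $s_j\le s_*-a$ for $j<J$. For small $b>0$, the cycle consists of $K=J+2$ symmetric matrices, which differ from $S_*$ in the following entries:

* for $j<J$: $S_{12}=S_{13}=(-1)^ja$ and $S_{23}=-as_j$;
* for $j=J$: $S_{23}=b$;
* for $j=J+1$: $S_{22}=1-b$ and $S_{23}=-b$.

Fix $J$ large and $b$ small. Then take $r$ small and $r'=r^2$.

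We claim that in a reduced run the first $J$ steps are unit steps, and that
$$\xi_j=(-1)^js_j(1+\zeta)+O(r^2),\qquad j\le J.\tag{4.6}$$
Suppose that (4.6) holds for some $j<J$, and let $w=\omega s_j+a$, so that $w\le\omega s_*-a$. Then
$$\mu_j=(1-c/\omega)w^2+ca^2/\omega-c+O(r)\le a^2-2(\omega-c)s_*a+O(r)<0.$$
Hence $l_j=1$, which gives (4.6) for $j+1$. These steps have $(S_jv_j)_2=1+as_j+O(r)$ and $(S_jv_j)_3=O(r)$.

Next, $\mu_J=2c(1-b)\zeta+O(r^2)$. Thus $l_J=\beta$ if $\zeta=r$, and $l_J=1$ if $\zeta=-r$. For any $\zeta\in[-r,r]$ there are two cases.

* If $l_J=\beta$, then $\xi_{J+1}=0$ and $\mu_{J+1}<0$, so $l_{J+1}=1$.
* If $l_J=1$, then $|\xi_{J+1}|\ge s_*-O(r)$ and $\mu_{J+1}\ge cb-O(r)>0$, so $l_{J+1}=\beta$.

In both cases $\xi_K=0$, $E>0$ and $D_3=b(l_J-l_{J+1})+O(r)$. This gives (4.4). □

## 5 Traps with unit steps

The nonmonotone algorithm can also be attracted without performing any line search. We use products of singular steps, as in pole assignment by periodic feedback [AeW92]; the additional task is to pass the controls.

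In this section $x^*$ is a nondegenerate strict saddle with $p\ge1$. We assume that either $N\ge2$, or $N=1$, $M\ge1$ and the max rule is used. Let $N'=\max\{N,2\}$.

**Lemma 5.1.** *Let $K$ be a multiple of $N'$, let $P_0,\dots,P_{K-1}$ be symmetric positive semidefinite, and let $v_{j+1}=(I-P_jH)v_j$. Suppose that*

(i) *$Y=(I-P_{K-1}H)\cdots(I-P_0H)$ has rank one, and $v_K=\theta v_0\ne0$ with $0<\theta<\gamma^K$;*

(ii) *for each multiple $j<K$ of $N'$ we have $q(v_{j+N'})<q(v_j)$, and also $q(v_{j+1})<q(v_j)$ if $N=1$.*

*Then, for small $\eta>0$, $x^*$ is a trap for the nonmonotone algorithm with the periodic sequence $B_j=(P_j+\eta I)^{-1}$, and the trapped runs never enter Step 4.*

**Proof** Replace $P_j$ by $P_j+\eta I$. The product then has a simple eigenvalue $\theta'\in(0,\gamma^K)$, with an eigenvector $v$ near $v_0$. On the complementary invariant subspace there is a norm with $\|Yw\|_*\le\frac12\theta'\|w\|_*$. Consider the open cone
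$$\mathcal C=\{sv+w\mid s>0,\ \|w\|_*<\kappa s\}.$$
For small $\eta$ and $\kappa$, the inequalities (ii) hold for every initial vector in $\mathcal C$, with a margin proportional to $s^2$.

Take $K$ unit steps from $x^*+h$, where $h\in\mathcal C$. They differ from the linear iteration by an arbitrarily small multiple of $\|h\|$ if $\|h\|$ and $\varepsilon_0$ are small. Hence they end in $x^*+\mathcal C$, with $s$ multiplied by a factor in $(0,\gamma^K)$. The inequalities (ii) also carry over to the values of $f$.

By induction, the unit step iteration has $\|d^t\|\le C\|h\|\gamma^t\le\Delta_0\gamma^t$ for small $h$, so every norm test is passed. Every control is passed as well. For $N\ge2$, this is because $W$ is at least the value at the preceding control point. For $N=1$, the value $W$ is at least each of the two preceding objective values. □

**Theorem 5.1.** *Under the assumptions of this section:*

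(a) *There is a periodic sequence $\{B_t\}$ with which $x^*$ is a trap for the nonmonotone algorithm, with no line search performed.*

(b) *Given $0<m<\lambda/2$, there is an $N_0$ such that, for $N\ge N_0$, all eigenvalues of all $B_t$ can be taken greater than $m$.*

**Proof** (a) If $(x-x')^{\rm T}Hx>0$, then the positive semidefinite matrix
$$P=\frac{(x-x')(x-x')^{\rm T}}{(x-x')^{\rm T}Hx}\tag{5.1}$$
satisfies $(I-PH)x=x'$.

Choose $v_0$ with $q(v_0)>0$. We construct blocks of at most two matrices, each padded with zero matrices to length $N'$. Let $Y$ be the product so far and $x=Yv_0$. We maintain $q(x)>0$.

Suppose that ${\rm rank}\,Y\ge2$. Fix a basis $u_1,\dots,u_n$ with $0<q(u_i)<q(x)$. Choose $k$ in the range of $Y$, close to $x$ but not parallel to it. The step with $P=kk^{\rm T}/q(k)$ annihilates $k$, and so lowers the rank. It maps $x$ to a vector $z\ne0$, which tends to zero as $k\to x$.

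Since $H$ is nonsingular, $\max_i|u_i^{\rm T}Hz|$ is at least a positive constant times $\|z\|$. For $k$ close to $x$, we therefore have $q(z)<q(x)$ and $(z-u)^{\rm T}Hz>0$ for some $u=\pm u_i$. The second step of the block maps $z$ to $u$ by (5.1). This block satisfies (ii).

When the rank is one, a final block maps $x$ to $\theta v_0$ by (5.1). For small $\theta>0$ this is possible, and both (i) and (ii) hold. Lemma 5.1 now applies.

(b) Let $\mathcal N=\{w\mid q(w)>2m\|w\|^2\}$, a nonempty open cone. For $w\in\mathcal N$, let $F_w(a)$ be the linear map that multiplies $w$ by $a$ and fixes the hyperplane $w^{\rm T}Hx=0$. Then
$$F_w(a)=I-PH,\qquad P=(1-a)ww^{\rm T}/q(w).$$
Call a step *allowed* if $P$ is positive semidefinite and $\|P\|<1/m$. The step $F_w(a)$ is allowed for $a\in[-1-\epsilon,1]$, for some $\epsilon>0$ depending on $w$. Since $F_w(a)F_w(a')=F_w(aa')$, every $F_w(a)$, $a\in\Re$, is a finite product of allowed steps.

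Any $x\ne0$ can be mapped to any $x'$ by a product of allowed steps that has rank at least $n-1$. To see this, choose $w\in\mathcal N$ with $w^{\rm T}Hx\ne0$, and let $y=x+sw$ with $s$ large. Then $y=F_w(a)x$ for some $a\ne0$. Further, $w'=y-x'$ lies in $\mathcal N$ and $w'^{\rm T}Hy>0$, so $x'=F_{w'}(a')y$ for some $a'$.

Starting from the identity, map a nonzero vector of the current range to zero, $n-1$ times. The resulting product has rank one, say $xb^{\rm T}$. Choose $v_0\in\mathcal N$ with $b^{\rm T}v_0=1$, and map $x$ to $v_0$. Let $N_0\ge2$ exceed the number of steps used. For $N\ge N_0$, append the allowed step $F_{v_0}(\theta)$ with $0<\theta<\gamma^N$, and pad with zero matrices to length $K=N$. Lemma 5.1 applies, and $\|P_j+\eta I\|<1/m$ for small $\eta$. □

Part (a) is a converse to Theorem 4.1.b of [Pat96]: no nondegenerate strict saddle other than a local maximizer can be excluded, even for almost all initial points. Part (b) shows that the bound $\lambda<2m_\Phi$ in Theorem 3.2 is sharp when $N$ is unrestricted.

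For $p=1$, the monotone algorithm has no counterpart of part (a), at least on quadratics.

**Proposition 5.1.** *Let $f=q/2$, with $H$ nonsingular, $p=1$ and $n\ge2$. Let $\Phi^t(x)=B_tx$, for prescribed symmetric matrices $B_t$, satisfy (2.1). The initial points from which the monotone algorithm has an infinite run converging to $0$, with $l_t=1$ eventually, form a null set.*

**Proof** There are countably many such sequences of step lengths. Fix one that is realized by a run $\{x^t\}$ as in the statement. Put $A_t=I-l_tB_t^{-1}H$ and $Y_t=A_{t-1}\cdots A_0$. It suffices to show that the subspace $\{x\mid Y_tx\to0\}$ is proper.

The values $q(x^t)$ decrease to zero, and (2.3) gives $q(x^t)\ge\kappa_1\|x^t\|^2$ for some $\kappa_1>0$. With $\omega_t$ as in the proof of Theorem 3.2,
$$q(x^{t+1})\le(1-l_t\omega_t)^2q(x^t).$$
This follows from (3.2) if $|1-l_t\omega_t|\le1$, and from monotonicity otherwise.

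The eigenvalues of $A_t$ other than $1-l_t\omega_t$ exceed one, and the largest is at least $1+\kappa$, where $\kappa=\nu\min_tl_t/M_\Phi$. Hence $|\det Y_t|\ge C(1+\kappa)^t\|x^t\|$ for some $C>0$. On the other hand, $|\det Y_t|\le\|Y_t\|^{n-1}\|x^t\|/\|x^0\|$. Thus $\|Y_t\|\to\infty$, and the subspace is proper. □

## 6 Extensions and further research

For $p\ge2$ the critical modulus is determined for all parameters. For $p=1$ it is determined only for gradient mappings, $\beta=1/2$, $\alpha\le1/2$ and unrestricted $N$. The function $\chi$ suggests that in other cases it depends on $\beta$ and on the dimension.

Our traps are constructed for a given Hessian, and use mappings that keep varying. Theorem 4.2 shows that the variation can be arbitrarily small. It does not decide the question in [LPP+19, MuB25] for the Armijo rule with one fixed metric, nor the case of a convergent sequence $\{\Phi^t\}$.

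We have treated only the differentiable, unconstrained case of [Pat96]. The traps apply to its general framework, which contains that case. Avoidance in the presence of constraints or a nondifferentiable term needs a further argument, because the subproblem may then map open sets into lower-dimensional faces, in violation of Assumption 3.1.2.
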